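\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathcal{T}}
\newcommand{\dw}{\mathit{dw}}
\newcommand{\nw}{\mathit{nw}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\sz}{\mathrm{sz}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Unsafe}{\mathit{Unsafe}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\step}{\mathit{step}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\rows}{\mathsf{rows}}
\newcommand{\cells}{\mathsf{cells}}
\newcommand{\err}{\mathsf{error}}

\begin{document}
\title{Sharp completeness thresholds for finite countermodel verification of
parameterized tree systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider parameterized tree systems given by tree automata and a
structure-preserving transducer. The finite countermodel method (FCM) is known
to prove safety of such a system when it has a regular inductive invariant. We
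show that much less needs to be exhibited. It suffices that every initial
configuration be separated from every unsafe configuration of the same shape by
some inductive set, recognized by a bottom-up decision diagram on that shape of
width $o(\sqrt{\log\log h})$, where $h$ is the height. For nondeterministic
diagrams, width $(1-\varepsilon)\log\log\log h$ suffices. The diagram may depend
on the pair of configurations in an arbitrary way. Both bounds are optimal, and
not only for FCM: no sound algorithm proves safety of all systems with
separators of width $O(\sqrt{\log\log h})$ and of nondeterministic width
$(1+o(1))\log\log\log h$. In terms of the number of processes the thresholds
have one more logarithm, and are optimal on binary trees.
\end{abstract}

\section{The Scope of the Finite Countermodel Method}

Safety of parameterized systems is undecidable, so an automated method is judged
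by the class of safe systems on which it is guaranteed to succeed. A
\emph{relative completeness} theorem describes such a class: it says that the
method succeeds whenever a safety certificate of a certain kind exists.

The finite countermodel method (FCM) expresses reachability by first-order
derivability and asks a finite model finder to refute the claim that an unsafe
state is reachable. Lisitsa \cite{AL11} applied it to the systems of regular
tree model checking (RTMC) \cite{RTMC}. Theorem~1 of \cite{AL11} provides a
finite countermodel whenever a regular tree language separates the reachable
configurations from the unsafe ones. This language must also be assumed closed
under transitions (see Note~\ref{note:closed}), and the condition is then
necessary as well. The certificate is thus one finite automaton that works for
all trees at once. For systems on words, the results of \cite{ERW,CEKW} allow a
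different inductive constraint for every pair of an initial and an unsafe
configuration, as long as one fixed finite transducer interprets all the
constraints.

In this paper we drop the fixed bound on the number of states and determine how
fast this number may grow. A certificate for a pair of configurations is an
inductive set that contains the first and omits the second. It is presented by a
decision diagram that follows the shape of the tree, and its cost is the
\emph{width} of the diagram. Certificates for different pairs need not be
related, and need not be computable from the pair. Theorem~\ref{th:complete}
shows that FCM, with the translation of \cite{AL11} unchanged, succeeds under
any one of the bounds in the third column of the following table.

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
Diagrams & $n$ is the & FCM is complete & No method is complete\\ \hline
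deterministic & height & $o\big((\log^{(2)}n)^{1/2}\big)$ &
  $O\big((\log^{(2)}n)^{1/2}\big)$\\ \hline
deterministic & size & $o\big((\log^{(3)}n)^{1/2}\big)$ &
  $O\big((\log^{(3)}n)^{1/2}\big)$\\ \hline
nondeterministic & height & $(1-\varepsilon)\log^{(3)}n$ &
  $(1+o(1))\log^{(3)}n$\\ \hline
nondeterministic & size & $(1-\varepsilon)\log^{(4)}n$ &
  $(1+o(1))\log^{(4)}n$\\ \hline
\end{tabular}
\end{center}

\noindent
Here $\log^{(j)}$ is the $j$ times iterated logarithm and $\varepsilon>0$. In
other words, such certificates force a regular inductive invariant to exist. The
bounds grow slowly, but they cannot be raised. Theorem~\ref{th:optimal} and
Corollary~\ref{cor:optimal} show that no sound algorithm proves safety of all
systems on binary trees that obey the four bounds of the last column. On these
scales, therefore, no sound algorithm has a higher completeness threshold
than FCM.

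\subsection{Preliminaries}

We use standard notions of first-order logic, and write $[\cdot]$ for
interpretations in a model. Finite models of a sentence can be searched for by
enumeration. From tree automata theory \cite{TATA} we use the product and
projection constructions and three further facts. An automaton with $N$ states
has an equivalent complete deterministic one with $2^N$ states. If it accepts
some tree, it accepts one with at most $N$ nodes on every branch. From a
sentence of monadic second-order logic (MSO) over finite labeled trees one can
compute an automaton accepting exactly its models \cite{TW}. Logarithms are to
base~$2$.

\section{Regular Tree Model Checking and Separators}

The first two subsections fix the setting of \cite{RTMC,AL11}. The third
introduces the certificates.

\subsection{Trees}

A \emph{ranked alphabet} $\Sigma$ is a finite set of symbols with arities, and
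$\Sigma_p$ is the set of its symbols of arity $p$. We assume that
$\Sigma_0\neq\emptyset$ and that the greatest arity $d$ is positive. A
\emph{tree} is an expression $\theta(\tau_1,\ldots,\tau_p)$, where
$\theta\in\Sigma_p$ and $\tau_1,\ldots,\tau_p$ are trees. Erasing the labels of
a tree leaves its \emph{shape}. The set of trees of shape $S$ is $\Tr(S)$.

A \emph{branch} is a path from the root to a leaf. The \emph{size} $|S|$ is the
number of nodes of $S$. The \emph{height} $h(S)$ is the number of nodes on a
longest branch, and $\ell(S)$ is the number of nodes on a shortest one. For
$\tau,\tau'\in\Tr(S)$, the tree $\tau\times\tau'$ has shape $S$ and carries at
each node the pair of the two labels.

\subsection{Tree Automata and Transducers}

A \emph{tree automaton} $A=(Q,F,\delta)$ has a finite nonempty set $Q$ of
states, final states $F\subseteq Q$, and rules
$(q_1,\ldots,q_p)\rightarrow^{\theta}q$ with $\theta\in\Sigma_p$. We write
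$\theta(\tau_1,\ldots,\tau_p)\Rightarrow_A q$ if there is such a rule with
$\tau_j\Rightarrow_A q_j$ for all $j$. The \emph{regular} language $L(A)$
consists of the trees $\tau$ with $\tau\Rightarrow_A q$ for some $q\in F$. A
\emph{transducer} $D$ is a tree automaton over pairs of symbols of equal arity.
It defines the relation $R_D=\{(\tau,\tau')\mid\tau\times\tau'\in L(D)\}$, which
preserves shapes.

An \emph{instance} $V=(A_I,D,A_U)$ consists of automata
$A_I=(Q_I,F_I,\delta_I)$ and $A_U=(Q_U,F_U,\delta_U)$, accepting the
\emph{initial} and the \emph{unsafe} trees, and a transducer
$D=(Q_D,F_D,\delta_D)$, defining the \emph{transitions}. Throughout,
\[
c=|Q_I|+|Q_D|+|Q_U|.
\]

\begin{problem}
Given an instance $V$, is it \emph{safe}, that is, does no sequence of
transitions lead from an initial tree to an unsafe one?
\end{problem}

A set $X$ of trees is \emph{closed} (or inductive) if $\tau\in X$ and
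$(\tau,\tau')\in R_D$ imply $\tau'\in X$. An \emph{invariant} is a closed set
that contains all initial trees and no unsafe tree. The \emph{reversal} of $V$
is obtained by exchanging $A_I$ with $A_U$ and inverting all transitions. Its
closed sets and its invariants are the complements of those of $V$, and it is
safe if and only if $V$ is.

\subsection{Diagrams and Separators}

A diagram is an automaton that is built for one shape and may use a different
transition table at each node. Let $k\ge1$ and $K=\{1,\ldots,k\}$. A
\emph{$k$-gate} of arity $p$ is a map $\gamma:\Sigma_p\times K^p\to2^K$. For
sets $E_1,\ldots,E_p\subseteq K$ we put
\[
\gamma(\theta,E_1,\ldots,E_p)=
\bigcup_{i_1\in E_1,\ldots,i_p\in E_p}\gamma(\theta,i_1,\ldots,i_p).
\]
The gate is \emph{deterministic} if every $\gamma(\theta,i_1,\ldots,i_p)$ is a
singleton.

\begin{definition}(diagrams)
A $k$-diagram $g$ on a shape $S$ assigns a $k$-gate of arity $p$ to every node
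with $p$ children. If $\gamma$ is the gate at the root and $g_1,\ldots,g_p$ are
the diagrams rooted at its children, the set of values of a tree of shape $S$ is
\[
g(\theta(\tau_1,\ldots,\tau_p))=\gamma(\theta,g_1(\tau_1),\ldots,g_p(\tau_p)).
\]
For $F\subseteq K$ let $L(g,F)=\{\tau\in\Tr(S)\mid g(\tau)\cap F\ne\emptyset\}$.
A set of this form has nondeterministic width at most $k$. If $g$ can be chosen
with deterministic gates, the set has deterministic width at most $k$.
\end{definition}

On words, that is, for $d=1$, deterministic diagrams are layered ordered
decision diagrams that read the processes in their natural order.

\begin{definition}(separators)
A critical pair of shape $S$ is a pair $(\tau,\tau')$ of trees in $\Tr(S)$ with
$\tau$ initial and $\tau'$ unsafe. A separator for it is a closed set
$X\subseteq\Tr(S)$ with $\tau\in X$ and $\tau'\notin X$. We denote by $\dw(S)$
the least $k\ge1$ such that every critical pair of shape $S$ has a separator of
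deterministic width at most $k$, and put $\dw(S)=\infty$ if there is no such
$k$. The number $\nw(S)$ is defined likewise from nondeterministic width.
\end{definition}

Clearly $\nw(S)\le\dw(S)$, and both are infinite if an unsafe tree of shape $S$
is reachable. We measure growth by
\[
\dw_{\hgt}(n)=\max_{h(S)\le n}\dw(S),\qquad
\dw_{\sz}(n)=\max_{|S|\le n}\dw(S),
\]
and by $\nw_{\hgt}(n)$ and $\nw_{\sz}(n)$, defined in the same way.

\section{From Separators to FCM}

We first recall the translation of \cite{AL11}. Its vocabulary has a constant
for each element of $Q_I\sqcup Q_D\sqcup Q_U$ and a $p$-ary function symbol
$f_\theta$ for each $\theta\in\Sigma_p$, so that every tree $\tau$ is named by a
ground term $t_\tau$. Write $\bar x$ for $x_1,\ldots,x_p$, where $p=0$ is
allowed. The set $\Phi$ consists of the universal closures of the following
formulae:
\begin{enumerate}
\item $\bigwedge_j\Init^{(2)}(x_j,q_j)\to\Init^{(2)}(f_\theta(\bar x),q)$
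for each $(q_1,\ldots,q_p)\rightarrow^\theta q$ in $\delta_I$;
\item $\bigwedge_j\Unsafe^{(2)}(x_j,q_j)\to\Unsafe^{(2)}(f_\theta(\bar x),q)$
for each $(q_1,\ldots,q_p)\rightarrow^\theta q$ in $\delta_U$;
\item $\bigwedge_jT(x_j,y_j,q_j)\to T(f_\theta(\bar x),f_{\theta'}(\bar y),q)$
for each $(q_1,\ldots,q_p)\rightarrow^{(\theta,\theta')}q$ in $\delta_D$;
\item $\Init^{(2)}(x,q)\to\Init^{(1)}(x)$ for each $q\in F_I$;
\item $\Unsafe^{(2)}(x,q)\to\Unsafe^{(1)}(x)$ for each $q\in F_U$;
\item $T(x,y,q)\to R(x,y)$ for each $q\in F_D$;
\item $R(x,x)$ and $R(x,y)\land R(y,z)\to R(x,z)$.
\end{enumerate}
A \emph{countermodel} for $V$ is a model of $\Phi$ in which the sentence
\[
\exists x\exists y\,(\Init^{(1)}(x)\land R(x,y)\land\Unsafe^{(1)}(y))
\]
is false. FCM searches for a finite countermodel. The next proposition is the
known correspondence between finite models and regular invariants
\cite{AL11,KMF}, in the form we need.

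\begin{proposition}\label{prop:model}(countermodels and invariants)
If an invariant of $V$ is accepted by a complete deterministic automaton with
$N$ states, then $V$ has a countermodel with $\max(N,c)$ elements. If $V$ has a
finite countermodel, then it has a regular invariant, and hence is safe.
\end{proposition}

\begin{proof}
Let $(Q,F,\delta)$ be the automaton, padded with unreachable states so that
$|Q|=\max(N,c)$. Take $Q$ as the domain. Interpret the symbols $f_\theta$ by
$\delta$, and the $c$ state constants by distinct elements. Put
\begin{align*}
[\Init^{(2)}]&=\{([t_\tau],[q])\mid\tau\Rightarrow_{A_I}q\},&
[\Init^{(1)}]&=F,\\
[\Unsafe^{(2)}]&=\{([t_\tau],[q])\mid\tau\Rightarrow_{A_U}q\},&
[\Unsafe^{(1)}]&=Q\setminus F,
\end{align*}
let $[T]=\{([t_\tau],[t_{\tau'}],[q])\mid\tau\times\tau'\Rightarrow_Dq\}$, and
let $[R]=\{(a,b)\mid a\notin F\text{ or }b\in F\}$. Formulae 1--3 hold because
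trees witnessing the premises can be joined under a new root. Formulae 4, 5
and~6 hold by the three properties of an invariant. The relation $[R]$ is
reflexive and transitive, and relates no element of $F$ to an element outside
$F$. So this is a countermodel.

Conversely, take a finite countermodel. By induction on trees, formulae 1--6
make $\Init^{(1)}(t_\tau)$ true for initial $\tau$, $\Unsafe^{(1)}(t_\tau)$ true
for unsafe $\tau$, and $R(t_\tau,t_{\tau'})$ true for $(\tau,\tau')\in R_D$.
By~7, the trees $\tau$ satisfying $\exists x\,(\Init^{(1)}(x)\land R(x,t_\tau))$
then form an invariant. Membership depends only on $[t_\tau]$, so this invariant
is regular. \qed
\end{proof}

\begin{note}\label{note:closed}
As printed, Theorem~1 of \cite{AL11} asks only for a regular set that contains
the reachable trees and no unsafe tree. Every safe instance has one, namely the
complement of $L(A_U)$. The following example shows that closure has to be
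required. Take trees with a binary root and two unary chains below it, each
carrying one marker. Let $(i,j)$ be the distances of the markers from the
leaves. Initially they are $(0,0)$, a transition adds $1$ to both or subtracts
$1$ from both, and $(0,j)$ is unsafe for $j>0$. This instance is safe. Suppose a
complete deterministic automaton with $N$ states accepts an invariant, and take
chains of $N+1$ nodes. Two distances $i<j$ give the left chain the same state.
The invariant contains $(j,j)$, hence $(i,j)$, hence the unsafe $(0,j-i)$. So
there is no finite countermodel.
\end{note}

\subsection{Relative completeness of FCM with respect to narrow separators}

Fix $k$ and one of the two kinds of width. In the deterministic case only
deterministic gates are allowed, and $\mathcal E$ denotes the family of
singletons of $K$. In the nondeterministic case $\mathcal E=2^K$. In both cases
$g(\tau)\in\mathcal E$ always holds. Let $e=|\mathcal E|$, so that $e=k$ or
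$e=2^k$.

For $\tau,\tau'\in\Tr(S)$ write $\tau\sqsubseteq\tau'$ if every closed subset of
$\Tr(S)$ of width at most $k$ that contains $\tau$ also contains $\tau'$. This
is the potential reachability relation of \cite{ERW,CEKW} with diagrams as
constraints. The next lemma carries their construction over to trees and to
nondeterministic diagrams.

\begin{lemma}\label{lem:automaton}
The language $\{\tau\times\tau'\mid\tau\sqsubseteq\tau'\}$ is accepted by a tree
automaton $\mathcal B$ with at most $2^{2^{(|Q_D|+1)ke}}$ states.
\end{lemma}

\begin{proof}
Define the \emph{profile} of a diagram $g$ on $S$ as
\[
\pi(g)=\{(q,i,g(\sigma'))\mid\sigma,\sigma'\in\Tr(S),\
\sigma\times\sigma'\Rightarrow_Dq,\ i\in g(\sigma)\}.
\]
It is a subset of $Q_D\times K\times\mathcal E$. Call $F\subseteq K$
\emph{admissible} for such a subset $\pi$ if $E\cap F\neq\emptyset$ for all
$(q,i,E)\in\pi$ with $q\in F_D$ and $i\in F$. Then $L(g,F)$ is closed if and
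only if $F$ is admissible for $\pi(g)$.

For a gate $\gamma$ of arity $p$, let $\hat\gamma(\pi_1,\ldots,\pi_p)$ be the
set of all triples $(q,i,\gamma(\theta',E_1,\ldots,E_p))$ obtained by choosing
$(q_j,i_j,E_j)\in\pi_j$ for each $j$, a rule
$(q_1,\ldots,q_p)\rightarrow^{(\theta,\theta')}q$ of $D$, and
$i\in\gamma(\theta,i_1,\ldots,i_p)$. Labels and runs below different children
can be chosen independently. Hence a diagram $g$ with root gate $\gamma$ and
subdiagrams $g_1,\ldots,g_p$ satisfies
\[
\pi(g)=\hat\gamma(\pi(g_1),\ldots,\pi(g_p)).
\]

Let $\mathcal A$ be the automaton with states $(\pi,i,E)$, where
$\pi\subseteq Q_D\times K\times\mathcal E$, $i\in K$ and $E\in\mathcal E$. For
every gate $\gamma$ of arity $p$ it has all the rules
\[
\big((\pi_j,i_j,E_j)\big)_{j=1}^{p}\ \rightarrow^{(\theta,\theta')}\
\big(\hat\gamma(\pi_1,\ldots,\pi_p),\ i,\ \gamma(\theta',E_1,\ldots,E_p)\big)
\]
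with $i\in\gamma(\theta,i_1,\ldots,i_p)$. By induction on the shape,
$\tau\times\tau'\Rightarrow_{\mathcal A}(\pi,i,E)$ holds if and only if some
diagram $g$ has $\pi(g)=\pi$, $i\in g(\tau)$ and $g(\tau')=E$. Make $(\pi,i,E)$
final if some $F$ admissible for $\pi$ contains $i$ and is disjoint from $E$.
Then $\mathcal A$ accepts $\tau\times\tau'$ if and only if
$\tau\not\sqsubseteq\tau'$. It has $ke\,2^{|Q_D|ke}\le2^{(|Q_D|+1)ke}$ states.
Determinize and complement it to obtain $\mathcal B$. \qed
\end{proof}

\begin{proposition}\label{prop:cutoff}(cutoff)
Let $H=2^{2^{cke}}$. If every critical pair of height at most $H$ has a
separator of width at most $k$, then $V$ has a countermodel with at most $2^H$
elements.
\end{proposition}

\begin{proof}
Run $\mathcal B$ together with $A_I$ on the first component and $A_U$ on the
second. This product accepts exactly the critical pairs that have no separator
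of width at most $k$. Put $u=|Q_I|+|Q_U|$ and $v=2^{(|Q_D|+1)ke}$. As
$|Q_I||Q_U|\le2^{u-2}$, the product has at most $2^{u-2+v}$ states, and
$u-2+v\le2^{u-1}v\le2^{cke}$. So it has at most $H$ states. By assumption it
accepts no tree of height at most $H$, and therefore no tree at all.

Let $J$ be the set of trees $\tau'$ such that $\tau\sqsubseteq\tau'$ for some
initial $\tau$. We have:
\begin{enumerate}
\item $J$ contains the initial trees, since $\sqsubseteq$ is reflexive;
\item $J$ is closed, since $\tau\sqsubseteq\tau'$ and $(\tau',\tau'')\in R_D$
imply $\tau\sqsubseteq\tau''$;
\item $J$ contains no unsafe tree, by the previous paragraph.
\end{enumerate}
So $J$ is an invariant. The product of $\mathcal B$ and $A_I$, projected to the
second component, accepts $J$ and has at most $H$ states. Determinize it and
apply Proposition~\ref{prop:model}. \qed
\end{proof}

\begin{theorem}\label{th:complete}(relative completeness of FCM)
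For every instance $V$ the following conditions are equivalent:
\begin{enumerate}
\item $V$ has a finite countermodel;
\item $\dw(S)$ is bounded over all shapes $S$;
\item $\liminf_{n\to\infty}\dw_{\hgt}(n)/(\log^{(2)}n)^{1/2}=0$;
\item $\liminf_{n\to\infty}\dw_{\sz}(n)/(\log^{(3)}n)^{1/2}=0$;
\item $\liminf_{n\to\infty}\nw_{\hgt}(n)/\log^{(3)}n<1$;
\item $\liminf_{n\to\infty}\nw_{\sz}(n)/\log^{(4)}n<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. By Proposition~\ref{prop:model} a complete deterministic automaton
accepts an invariant $J$. Placing its transition table at every node of $S$
gives a diagram for $J\cap\Tr(S)$, and this set separates all critical pairs of
shape $S$. So 2 holds. Clearly 2 implies each of 3--6.

Now assume that 1 fails, and let $n$ be large. If $k=\dw_{\hgt}(n)$ is finite,
Proposition~\ref{prop:cutoff} forces $2^{2^{ck^2}}>n$. Hence, in any case,
\begin{equation}\label{eq:det}
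\dw_{\hgt}(n)>\big(c^{-1}\log^{(2)}n\big)^{1/2}.
\end{equation}
If $k=\nw_{\hgt}(n)$ is finite, the same proposition forces
$ck2^k>\log^{(2)}n$. So either $k\ge\log^{(3)}n$ or
$2^k>\log^{(2)}n/(c\log^{(3)}n)$. Hence
\begin{equation}\label{eq:nondet}
\nw_{\hgt}(n)\ge\log^{(3)}n-\log^{(4)}n-\log c.
\end{equation}
Thus 3 and 5 fail. Finally let $n'=\lfloor\log n/\log(d+1)\rfloor$. A shape of
height at most $n'$ has at most $(d+1)^{n'}\le n$ nodes, so
$\dw_{\sz}(n)\ge\dw_{\hgt}(n')$ and $\nw_{\sz}(n)\ge\nw_{\hgt}(n')$. For each
$j\ge1$ the ratio $\log^{(j)}n'/\log^{(j+1)}n$ tends to $1$. So (\ref{eq:det})
and (\ref{eq:nondet}), applied to $n'$, show that 4 and 6 fail. \qed
\end{proof}

As an application, call a disjunction of statements ``node $v$ has label
$\theta$'' a \emph{clause} on a shape. Inductive sets defined by a bounded
number of clauses are the certificates of \cite{ERW}. The bound may be allowed
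to grow.

\begin{corollary}(separators with few clauses)
Let $0<\varepsilon<1$. Suppose that, for infinitely many $n$, every critical
pair of height at most $n$ has a separator defined by a conjunction of at most
$(1-\varepsilon)\log^{(3)}n$ clauses. Then $V$ has a finite countermodel.
\end{corollary}

\begin{proof}
The negation of a clause restricts the label of each node separately, so it has
nondeterministic width $1$. Nondeterministic widths add under union, by taking
disjoint sets of values. The complements of the given separators therefore
establish condition~5 for the reversal of $V$. So the reversal has a regular
invariant, whose complement is a regular invariant of $V$. Apply
Proposition~\ref{prop:model}. \qed
\end{proof}

\section{The case study}

Theorem~\ref{th:complete} lets one prove that FCM succeeds by reasoning about a
single finite network and a single pair of configurations. We illustrate this
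with the Lights Out protocol. Each process of a binary tree holds a bit, and a
move flips the bits of one process and of all its neighbors.

More generally, let $\Sigma_0$ and $\Sigma_2$ be copies of the two-element
field, so that each $\Tr(S)$ is a vector space. A \emph{toggling system} is an
instance whose transitions are the pairs $(\tau,\tau+\mu)$, where $\tau$ is any
tree and $\mu$ is a tree of the same shape from a fixed regular language of
\emph{moves}. The initial and the unsafe trees may be any regular languages.

\begin{proposition}(completeness for toggling systems)
A toggling system is safe if and only if it has a finite countermodel.
\end{proposition}

\begin{proof}
Let the system be safe and let $(\tau,\tau')$ be a critical pair of shape $S$.
The trees reachable from $\tau$ form the coset $\tau+W$, where $W$ is spanned by
the moves of shape $S$. Since $\tau'-\tau\notin W$, some linear form $\lambda$
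vanishes on $W$ and has $\lambda(\tau)\ne\lambda(\tau')$. The set
$\{\sigma\in\Tr(S)\mid\lambda(\sigma)=\lambda(\tau)\}$ is a separator. It has
deterministic width at most $2$, because a diagram can pass the partial sums of
$\lambda$ upwards. So condition~2 of Theorem~\ref{th:complete} holds. The
converse is part of Proposition~\ref{prop:model}. \qed
\end{proof}

The argument needs no information on how $\lambda$ varies with the shape or with
the pair.

\section{Arbitrary verification methods vs FCM}

We now show that the bounds of Theorem~\ref{th:complete} cannot be raised,
whether by changing the translation or by replacing FCM altogether. Below, a
Turing machine is deterministic and starts on the leftmost cell of a blank
one-way infinite tape. It never moves off the left end, and it stops only in a
designated halting state.

\begin{theorem}\label{th:optimal}(hardness at the thresholds)
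Let $d\in\{1,2\}$. There are constants $C$ and $n_0$, and an algorithm that maps
each Turing machine $M$ to an instance $V_M$ with symbols of arities $0$ and
$d$, such that the following hold.
\begin{enumerate}
\item If $M$ halts, then $V_M$ is not safe.
\item If $M$ does not halt, then $V_M$ is safe, $\dw(S)=\nw(S)=1$ for all shapes
with $\ell(S)<n_0$, and for all other shapes
\[
\dw(S)\le C\big(\log^{(2)}\ell(S)\big)^{1/2},\qquad
\nw(S)\le\log^{(3)}\ell(S)+C\log^{(4)}\ell(S).
\]
\end{enumerate}
\end{theorem}

The system we build runs through all candidates for a certain kind of word
written along a branch. It may leave a candidate only after finding a fault in
it, and it reaches an error when no candidate is left. A faultless candidate
blocks the system, and a diagram can have this candidate built into its gates.
The candidate consists of blocks of $m=O(\log\log\ell(S))$ letters, and a fault
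is a mismatch between consecutive blocks. To keep the diagrams narrow we view a
block as an array with $s$ rows and $r$ columns. The search for a fault is
arranged so that a diagram has to remember a row at one stage and a column at
another, but never both. This gives width $O(r+s)$ for blocks of length $rs$.

\subsection{Blocks and exact words}

Fix $M$. Let $\Delta$ consist of its tape symbols and of the pairs of a state
and a tape symbol. Let $z_m\in\Delta^m$ be its initial configuration on $m$
cells. If $z\in\Delta^m$ contains exactly one state, this state is not halting,
and the next move keeps the head within the $m$ cells, let $\step(z)$ be the
next configuration. Otherwise let $\step(z)=z$.

Let $\Gamma=\{0,1,2\}\times\{0,1\}\times\{0,1\}\times\Delta$. The first
component of a letter is its \emph{flag}. Consider a word
$x=x_0\ldots x_{n-1}$ over $\Gamma$. A position is a \emph{row start} if it is
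$0$ or follows a letter with a nonzero flag. The \emph{row} of a row start
$\alpha$ consists of the positions from $\alpha$ up to, but excluding, the next
row start, or up to the end of the word if there is none. Cutting $x$ after
every letter with flag $2$ divides it into \emph{blocks}, each ending in such a
letter, and a possibly empty \emph{tail} without one.

Reading the second and third components as binary numerals, we write a block of
length $m$ as $(\varphi,a,b,z)$. Here $\varphi$ is the sequence of flags,
$0\le a,b<2^m$, and $z\in\Delta^m$. The block is \emph{full} if $b=a$. Put
\[
\nxt(\varphi,a,b,z)=(\varphi,a,b',\step(z)),\qquad
b'=\begin{cases}b+1&\text{if }b<a,\\0&\text{otherwise.}\end{cases}
\]
Let $x^+$ result from $x$ by applying $\nxt$ to every block and keeping the
tail. The words $x$ and $x^+$ have the same length and the same flags. A
letter-to-letter finite transducer recognizes the pairs $(x,x^+)$, since it can
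check binary comparison, binary increment and one step of $M$.

\begin{definition}(plausible and exact words)
A word $x$ of length $n$ is plausible if
\begin{description}
\item[(P1)] it has a block, and its first block has the form $(\varphi,a,0,z_m)$
with $a\ge2^{m-1}$, where $m$ is the length of that block;
\item[(P2)] some block is full;
\item[(P3)] the last position of $x$ is not the last position of a full block;
\item[(P4)] the halting state does not occur in $x$.
\end{description}
We call $m$ the block length of $x$. A plausible word is exact if
$x_{i+m}=x^+_i$ for all $i$ with $0\le i<n-m$.
\end{definition}

The plausible words form a regular language; note that $a\ge2^{m-1}$ just says
that the leading bit of $a$ is $1$. The first block of a plausible word is not
full, so $m<n$ by (P2), and $m$ is a row start. By induction over the blocks, a
plausible word with first block $B$ is exact if and only if it is a prefix of
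\begin{equation}\label{eq:stream}
B\ \nxt(B)\ \nxt^2(B)\ \ldots
\end{equation}
In this sequence $\nxt^j(B)$ has $b=j\bmod(a+1)$.

\begin{lemma}\label{lem:words}(existence of exact words)
\begin{enumerate}
\item If $M$ halts, there are arbitrarily large $n$ with no exact word of
length $n$.
\item Suppose $M$ does not halt. Let $r,s\ge1$, $m=rs$, and
$m2^m\le n<2^{2^{m-1}}$. Then there is an exact word of length $n$ with block
length $m$ whose row starts are the multiples of $r$ below $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $M$ halt after $t$ steps. Let $x$ be an exact word of length $n$ with
first block $B=(\varphi,a,0,z_m)$. By (P2), $x$ contains $\nxt^j(B)$ for all
$j\le a$, and $a\ge2^{m-1}\ge m$. If $m>t$, the whole computation of $M$ fits
into $m$ cells. Then $\nxt^t(B)$ occurs in $x$ and contains the halting state,
contrary to (P4). So $m\le t$, and $m(a+1)\le t2^t$. By (P3), $m(a+1)$ does not
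divide $n$. Hence $n$ is not a multiple of $(t2^t)!$.

2. Put $u=2^{m-1}$. Every integer from $1$ to $2u$ has a multiple among
$u+1,\ldots,2u$. By Legendre's formula, every prime power dividing
$\binom{2u}{u}$ is at most $2u$. Hence
\[
\mathrm{lcm}(u+1,\ldots,2u)=\mathrm{lcm}(1,\ldots,2u)\ge\binom{2u}{u}\ge2^u>n.
\]
So there is an $a$ with $2^{m-1}\le a<2^m$ such that $a+1$ does not divide $n$.
Let $\varphi$ have flag $2$ at position $m-1$, flag $1$ at the other positions
congruent to $-1$ modulo $r$, and flag $0$ elsewhere. Let $x$ be the prefix of
length $n$ of (\ref{eq:stream}) for $B=(\varphi,a,0,z_m)$. Then (P1) holds by
construction, (P2) because $n\ge m(a+1)$, (P3) because $m(a+1)$ does not divide
$n$, and (P4) because $M$ does not halt. \qed
\end{proof}

\subsection{A system searching for faults}

For large $n$ put $m_0(n)=\lfloor\log^{(2)}n\rfloor+2$. Fix $n_0\ge2^{16}$,
independent of $M$, such that
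\begin{equation}\label{eq:range}
m2^m\le n<2^{2^{m-1}}\qquad
\text{whenever }n\ge n_0\text{ and }m_0(n)\le m\le4m_0(n).
\end{equation}
The second inequality holds since $m_0(n)-1>\log^{(2)}n$. The first holds for
large $n$ since $m2^m=O((\log n)^4\log\log n)$ in this range.

We define an instance $W_M$, of which $V_M$ will be the reversal. Both
$\Sigma_0$ and $\Sigma_d$ are copies of
\[
(\Gamma\cup\{\bot\})\times\{0,1,2,3\}\times\{0,1\}\times\{0,1\}.
\]
Fix a shape $S$. The first components of the labels of a tree form its
\emph{guess} $y:S\to\Gamma\cup\{\bot\}$. The second component of a label is its
\emph{phase}, and the two bits are \emph{marks}. We write $(y,j,Y,Z)$ for the
tree that has guess $y$, phase $j$ at every node, the first mark on the nodes of
$Y$, and the second mark on the nodes of $Z$.

Fix a linear order on $\Gamma\cup\{\bot\}$ and order the guesses
lexicographically, listing the nodes in postorder. Let $y_{\min}$ and $y_{\max}$
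be the first and the last guess. A guess is \emph{plausible} (\emph{exact}) if
its nodes with letters from $\Gamma$ form precisely one branch, and the word $x$
read along this branch from the leaf to the root is plausible (exact). For a
plausible guess we identify the nodes of the branch with the positions of $x$,
and write $m$ for the block length of $x$. Only trees of the following four
forms take part in transitions:
\begin{itemize}
\item $\idle(y)=(y,0,\emptyset,\emptyset)$, for any guess $y$;
\item $\rows(y,\alpha,\beta)=(y,1,\{\alpha\},\{\beta\})$, for plausible $y$ and
row starts $\alpha<\beta$;
\item $\cells(y,i,Z)=(y,2,\{i\},Z)$, for plausible $y$, a position $i$, and a
set $Z$ of positions greater than $i$;
\item $\err=(y_{\max},3,\emptyset,\emptyset)$.
\end{itemize}
Let $\mathsf{skip}(y)$ denote $\idle(y')$ if $y'$ is the successor of $y$, and
$\err$ if $y=y_{\max}$. The transitions are:
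\begin{description}
\item[(T1)] $\idle(y)\to\mathsf{skip}(y)$, if $y$ is not plausible;
\item[(T2)] $\idle(y)\to\rows(y,0,m)$, if $y$ is plausible;
\item[(T3)] $\rows(y,\alpha,\beta)\to\rows(y,\alpha',\beta')$, where $\alpha'$
and $\beta'$ are the first row starts after $\alpha$ and $\beta$, if they exist;
\item[(T4)] $\rows(y,\alpha,\beta)\to\cells(y,i,Z)$, where $i$ is any position
in the row of $\alpha$, and $Z$ is the set of all $j$ in the row of $\beta$ with
$x_j\ne x^+_i$;
\item[(T5)] $\cells(y,i,Z)\to\cells(y,i-1,\{j-1\mid j\in Z\})$, if $i>0$;
\item[(T6)] $\cells(y,i,Z)\to\mathsf{skip}(y)$, if $i$ is a row start and $Z$
contains a row start.
\end{description}
The only initial tree of shape $S$ is $\idle(y_{\min})$. If $\ell(S)\ge n_0$,
the only unsafe tree of shape $S$ is $\err$. Otherwise there is none.

These sets and transitions are definable in MSO, uniformly in $S$ and
effectively in $M$. Indeed, postorder is definable, and so are the first guess,
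the last guess and the lexicographic successor. Regular properties of the word
on a branch are definable. Row starts and the position $m$ are read off the
flags. The word $x^+$ can be quantified and checked against $x$. Finally $n_0$
is a constant. So the two automata and the transducer of $W_M$ can be computed
from $M$.

\begin{proposition}\label{prop:faults}(adequacy of the search)
If a guess $y$ is not exact, then $\mathsf{skip}(y)$ is reachable from
$\idle(y)$.
\end{proposition}

\begin{proof}
If $y$ is not plausible, use (T1). Otherwise let $i$ be least with
$x_{i+m}\ne x^+_i$. For $j<i$ we have $x_{j+m}=x^+_j$, so $x_j$ and $x_{j+m}$
have the same flag. Both $0$ and $m$ are row starts. Hence, for $0\le j\le i$,
position $j$ is a row start if and only if $j+m$ is.

Let $\alpha$ be the greatest row start not exceeding $i$. Then (T2) and repeated
use of (T3) lead to $\rows(y,\alpha,\alpha+m)$. Moreover $i$ lies in the row of
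$\alpha$, and $i+m$ in the row of $\alpha+m$. So (T4) leads to $\cells(y,i,Z)$
with $i+m\in Z$. After $i-\alpha$ uses of (T5) we have $\cells(y,\alpha,Z')$
with $\alpha+m\in Z'$, and (T6) applies. \qed
\end{proof}

\subsection{Narrow separators}

In this subsection $y^*$ is an exact guess on $S$ whose word $x$ has block
length $m=rs$ and has the multiples of $r$ as its row starts. Let $X_<$ and
$X_>$ be the sets of all trees in $\Tr(S)$ whose guess is smaller, respectively
greater, than $y^*$, whatever their phases and marks. Put
$X=X_<\cup X_0\cup X_1\cup X_2$, where
\begin{align*}
X_0&=\{\idle(y^*)\},\\
X_1&=\{\rows(y^*,\alpha,\beta)\mid\beta=\alpha+m\},\\
X_2&=\{\cells(y^*,i,Z)\mid j\not\equiv i\ (\mathrm{mod}\ r)
       \text{ for all }j\in Z\}.
\end{align*}

\begin{lemma}\label{lem:closed}
The set $X$ is closed in $W_M$, contains $\idle(y_{\min})$, and does not contain
$\err$.
\end{lemma}

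\begin{proof}
The last two claims follow from $y_{\min}\le y^*\le y_{\max}$ and the fact that
$\err$ has phase $3$. A transition from a tree with guess $y<y^*$ either keeps
the guess or leads to $\idle(y')$ with $y'\le y^*$, so it stays in $X$. Now
consider transitions from $X_0\cup X_1\cup X_2$.
\begin{itemize}
\item (T1) does not apply, and (T2) leads into $X_1$.
\item (T3) adds $r$ to both $\alpha$ and $\beta$, so it stays in $X_1$.
\item For (T4), let $i$ be in the row of $\alpha$ and $j$ in the row of
$\alpha+m$, with $j\equiv i\pmod r$. Then $j=i+m$. Exactness gives $x_j=x^+_i$,
so $j\notin Z$. Hence (T4) leads into $X_2$.
\item (T5) preserves the differences $j-i$, so it stays in $X_2$.
\item (T6) does not apply in $X_2$, since all row starts are congruent
modulo~$r$. \qed
\end{itemize}
\end{proof}

Two observations will give the bounds on width. First, a deterministic diagram
with three values compares the guess of a tree with $y^*$. At each node it
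computes whether the guess on the subtree is smaller than, equal to or greater
than $y^*$ on that subtree. This is determined by the results at the children
and by the label of the node.

Second, consider trees that have guess $y^*$, one given phase at all nodes, and
no marks off the branch of $y^*$. A set of such trees can be described by a
\emph{reader}: a word automaton that scans the marks on the branch from the leaf
to the root, and whose transitions may depend on the position and may be
undefined. A reader with $k$ states yields a $k$-diagram. Each gate checks the
guess and the phase at its own node. Gates off the branch also check that there
is no mark, and return a fixed value. Gates on the branch perform the
transitions of the reader. A failed check returns the empty set. If the reader
is deterministic, the diagram is made deterministic by one additional rejecting
value, which is passed on to the root.

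\begin{lemma}\label{lem:det}
The set $\Tr(S)\setminus X$ has deterministic width at most $3(r+s+5)$.
\end{lemma}

\begin{proof}
The set $X_0$ has a deterministic reader with one state. A reader for $X_1$
waits for the first mark, checks that its position $\alpha$ is a multiple of
$r$, and stores $(\alpha/r)\bmod s$. It requires the second mark at the next
position congruent to $\alpha$ modulo $m$, and then enters an accepting state.
It allows no other marks. This takes $s+2$ states. A reader for $X_2$ waits for
the first mark, at a position $i$, and stores $i\bmod r$. It allows only second
marks besides this one, and only at later positions with a different residue.
This takes $r+1$ states.

The sets $X_0,X_1,X_2$ have different phases, and the phase is visible at every
node. Give their diagrams disjoint sets of values and a common rejecting value.
At a node of phase $j\le2$, apply the gate for $X_j$ if all children have values
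of that diagram. In all other cases reject. This deterministic diagram accepts
$X_0\cup X_1\cup X_2$ and has $1+(s+2)+(r+1)+1=r+s+5$ values. Its product with
the comparison diagram determines membership in $X$, and hence in the
complement. \qed
\end{proof}

\begin{lemma}\label{lem:nondet}
Let $r=1$, and let $\kappa\ge1$ satisfy
$\binom{\kappa}{\lfloor\kappa/2\rfloor}\ge m$. There is a set
$X'\subseteq\Tr(S)$ of nondeterministic width at most $\kappa+14$ that is closed
in the reversal of $W_M$, contains $\err$, and does not contain
$\idle(y_{\min})$.
\end{lemma}

\begin{proof}
Every position is now a row start. Let $X'$ be the union of $X_>$, $\{\err\}$
and the sets
\begin{align*}
X'_1&=\{\rows(y^*,\alpha,\beta)\mid
        \lfloor\beta/m\rfloor-\lfloor\alpha/m\rfloor\ne1\},\\
X'_2&=\{\rows(y^*,\alpha,\beta)\mid
        \beta\not\equiv\alpha\ (\mathrm{mod}\ m)\},\\
X'_3&=\{\cells(y^*,i,Z)\mid Z\ne\emptyset\}.
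\end{align*}
The set $X'_1\cup X'_2$ consists of the trees $\rows(y^*,\alpha,\beta)$ with
$\beta\ne\alpha+m$. So $X'$ is disjoint from $X$, and $X\cup X'$ contains all
trees of the four forms that take part in transitions. Suppose that
$\sigma\to\sigma'$ in $W_M$ and $\sigma'\in X'$. Then $\sigma\notin X$ by
Lemma~\ref{lem:closed}, and hence $\sigma\in X'$. Thus $X'$ is closed in the
reversal. It contains $\err$, and it omits $\idle(y_{\min})$, which lies in $X$.

The sets $X_>$ and $\{\err\}$ have nondeterministic width at most $3$ and $1$. A
reader for $X'_1$ has one state before $\alpha$ and one from $\beta$ on. In
between it counts the multiples of $m$ it has passed as $0$, $1$ or more. This
takes $5$ states. A reader for $X'_3$ needs $3$ states.

For $X'_2$ choose distinct subsets $E_0,\ldots,E_{m-1}$ of
$\{1,\ldots,\kappa\}$, each with $\lfloor\kappa/2\rfloor$ elements. Then
$E_u\setminus E_v\ne\emptyset$ if and only if $u\ne v$. At $\alpha$ the reader
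guesses an element of $E_{\alpha\bmod m}$, and at $\beta$ it checks that this
element is not in $E_{\beta\bmod m}$. This takes $\kappa+2$ states.
Nondeterministic widths add under union, and the sum is $\kappa+14$. \qed
\end{proof}

\subsection{Optimality of the thresholds}

\noindent{\it Proof of Theorem~\ref{th:optimal}.}
Let $V_M$ be the reversal of $W_M$.

Suppose $M$ halts. By Lemma~\ref{lem:words} there is an $n\ge n_0$ with no exact
word of length $n$. On the shape all of whose branches have $n$ nodes, no guess
is exact. By Proposition~\ref{prop:faults}, applied to the guesses in order,
$\err$ is reachable from $\idle(y_{\min})$. So neither $W_M$ nor $V_M$ is safe.

Suppose $M$ does not halt. A shape with $\ell(S)<n_0$ has no critical pair, so
$\dw(S)=\nw(S)=1$. Let $n=\ell(S)\ge n_0$ and $m_0=m_0(n)$. The only critical
pair of $V_M$ of shape $S$ is $(\err,\idle(y_{\min}))$. For any $r,s$ with
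$m_0\le rs\le4m_0$, Lemma~\ref{lem:words} and (\ref{eq:range}) provide an exact
word of length $n$. Written along a shortest branch, it gives a guess $y^*$ as
in the previous subsection. We make two choices of $r$ and $s$.
\begin{itemize}
\item Let $r=s=\lceil\sqrt{m_0}\,\rceil$. By Lemma~\ref{lem:closed},
$\Tr(S)\setminus X$ is a separator in $V_M$. Lemma~\ref{lem:det} gives
$\dw(S)\le6\lceil\sqrt{m_0}\,\rceil+15$.
\item Let $r=1$ and $s=m_0$. Since
$\binom{\kappa}{\lfloor\kappa/2\rfloor}\ge2^\kappa/(\kappa+1)$, we can take
$\kappa=\log m_0+O(\log\log m_0)$ in Lemma~\ref{lem:nondet}. This gives
$\nw(S)\le\log m_0+O(\log\log m_0)$.
\end{itemize}
As $m_0\le\log^{(2)}n+2$, the stated bounds follow, with a constant $C$ that
does not depend on $M$. Every critical pair has a separator, so $V_M$ is safe.
\qed

\medskip
By a \emph{sound method} we mean any algorithm, not necessarily terminating,
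that accepts only safe instances. FCM is one, by Proposition~\ref{prop:model}.
Let $\mathcal C$ be the class of instances with symbols of arities $0$ and $2$
that satisfy all four bounds
\begin{align*}
\dw_{\hgt}(n)&=O\big((\log^{(2)}n)^{1/2}\big),&
\nw_{\hgt}(n)&\le(1+o(1))\log^{(3)}n,\\
\dw_{\sz}(n)&=O\big((\log^{(3)}n)^{1/2}\big),&
\nw_{\sz}(n)&\le(1+o(1))\log^{(4)}n.
\end{align*}
These widths are finite, so every instance in $\mathcal C$ is safe.

\begin{corollary}\label{cor:optimal}(optimality)
No sound method accepts all instances in $\mathcal C$. In particular, some
instance in $\mathcal C$ has no finite countermodel. The same holds for the
class of instances on words that satisfy the two bounds in terms of height.
\end{corollary}

\begin{proof}
We always have $\ell(S)\le h(S)$. If all inner nodes are binary, we also have
$\ell(S)\le\log(|S|+1)$. So by Theorem~\ref{th:optimal} with $d=2$, the instance
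$V_M$ lies in $\mathcal C$ whenever $M$ does not halt. A sound method accepting
all of $\mathcal C$ would accept $V_M$ if and only if $M$ does not halt. This is
impossible, as the non-halting machines are not recursively enumerable. For
words take $d=1$. \qed
\end{proof}

Thus in Theorem~\ref{th:complete} one cannot replace ``$=0$'' by ``$<\infty$''
in condition 3 or~4, nor ``$<1$'' by ``$\le1$'' in condition 5 or~6.

\section{Related work}

The use of first-order countermodels as safety proofs goes back to work on
cryptographic protocols \cite{Weid99,S01}. Lisitsa studied its relative
completeness for linear parameterized systems \cite{AL10}, for tree systems
\cite{AL11} and for term rewriting \cite{AL12}. Kostyukov, Mordvinov and
Fedyukovich \cite{KMF} use finite models to obtain regular invariants of Horn
clauses over algebraic data types. In these works the certificate is a single
regular language or relation. Proposition~\ref{prop:model} belongs to this line
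and is not new.

The work closest to Theorem~\ref{th:complete} is that of Esparza, Raskin and
Welzel-Mohr \cite{ERW}, together with its formulation as regular abstraction
frameworks by Czerner, Esparza, Krasotin and Welzel-Mohr \cite{CEKW}; see also
Hong and Lin \cite{HL}. For systems on words and a fixed framework, potential
reachability is regular, with a doubly exponential automaton
\cite[Lemmas 12 and 13]{CEKW}. Deterministic diagrams of a fixed width form such
a framework. So on words the implication from 2 to 1 in
Theorem~\ref{th:complete} follows from their results, and
Lemma~\ref{lem:automaton} adapts their proof. Diagrams of bounded width are
treated as words over a finite alphabet in \cite{MO}, and arbitrary monadic
advice is replaced by regular advice in \cite{FP}. The EXPSPACE lower bound of
\cite{CEKW} concerns the decidable problem in which one framework is given with
the system. Like many reductions, including ours, it writes a machine
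computation along a word. What we add is the passage to unbounded width on
trees, the location of the four thresholds, and the matching construction of
Theorem~\ref{th:optimal}.

In a wider context, our results are analogous to the theorem of Stearns,
Hartmanis and Lewis \cite{SHL} that Turing machines using space $o(\log\log n)$
accept only regular languages. For crossing sequences see \cite{Pig}. The use of
a small non-divisor of the length to reach such a gap is due to Alt and Mehlhorn
\cite{AM}. The test for inequality in Lemma~\ref{lem:nondet} is the antichain
construction known from the study of Boolean rank \cite{CGP}.

\section{Conclusion}

For structure-preserving tree systems, FCM is complete with respect to arbitrary
families of separators whose width stays below explicit unbounded thresholds. At
these thresholds no sound method is complete. The deterministic thresholds are
determined up to a constant factor, and the nondeterministic ones up to a factor
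$1+o(1)$. These are results on termination of the model search and not on its
speed, and we do not know whether the bound on countermodels in
Proposition~\ref{prop:cutoff} is tight. Our hard instances use transitions that
inspect the whole tree, so it remains open whether the thresholds are higher for
systems given by local rewrite rules.

\end{document}
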